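\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\hI}{\widehat I_n}
\newcommand{\GM}{\mathrm{GM}_2}
\newcommand{\bx}{\boldsymbol{x}}

\title{\bf Sign and exact range of the finite-sample bias of normalized scale-invariant inequality indices under Gamma mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $U$-statistic estimator of a normalized scale-invariant inequality index (NSII) is unbiased for a Gamma population, but generally not for a mixture of Gamma laws with a common rate. We ask in which direction, and how far, mixing can move its expectation. For every nonlinear convex kernel and every sample size, we prove that the bias is positive for all mixture weights if and only if the largest and smallest shape parameters differ by at most one. Beyond this threshold, negative, zero and positive biases all occur. We then obtain a sharp upper bound for the bias that holds for every positive population with finite mean. For the Gini coefficient $G$ and sample size $n$, the biases produced by Gamma mixtures fill exactly the interval $(-G,(G-G^n)/(n-1))$. After an affine change of scale, the same interval is exact for the power, entropy, product and other standard NSIIs of order two. We also find the exact worst-case upward bias of the $m$th Gini and linear order-statistic indices. As a consequence of the bound, the classical plug-in Gini coefficient is biased downward for every nondegenerate population, and its expectation increases with the sample size.
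\end{abstract}

\section{Introduction}

Many inequality indices are estimated by dividing a $U$-statistic by the sample mean, and the random denominator creates a bias. \cite{Deltas2003} documented a downward bias of the plug-in Gini coefficient for several distributions and proposed the correction factor $n/(n-1)$. \cite{Baydil2025} proved that the corrected estimator is unbiased for Gamma populations. \cite{VSQa} extended this to all normalized scale-invariant inequality indices (NSIIs), which are the indices generated by a symmetric kernel that is homogeneous of degree one.

For mixtures of Gamma laws with a common rate, exact bias formulas were obtained by \cite{VS2025} for the Gini coefficient, by \cite{VSQb} for the $m$th Gini index, and by \cite{VQ} for all NSIIs. These formulas are multiple sums with terms of both signs. They show that the bias of a fixed mixture tends to zero, but they give neither its sign nor a rate that holds across mixtures. \citet[Remark 2.5]{VQ} split the bias into a nonnegative term and a covariance, and leave the sign of the total undetermined. Yet in their Table 3 every convex kernel has a positive bias and every concave kernel has a negative one. For general populations, \cite{ZYP} and \cite{VS2026} give integral formulas for the bias, which they evaluate for particular distributions.

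This paper addresses two questions suggested by that table. Which sets of shape parameters force an upward bias, whatever the weights? And what are all the biases that a Gamma mixture with a given value of the index can produce?

The first question has the same answer for every nonlinear convex kernel and every sample size: the shapes must lie in an interval of length one (Theorem~\ref{thm:sign}). For the second, we prove that an index $I$ with a convex kernel of order $m$ satisfies
\[
\operatorname{Bias}\leqslant \frac{m-1}{n-m+1}\left(I-I^{n/(m-1)}\right)
\]
for every positive population with finite mean (Theorem~\ref{thm:bound}). The bound is sharp for each $m$, $n$ and $I$. It leads to the exact range of the bias for all eight families of order two listed by \cite{VQ} (Theorem~\ref{thm:range} and Corollary~\ref{cor:eight}). For linear order-statistic indices, we identify the worst-case upward bias as the maximum of an explicit polynomial (Theorem~\ref{thm:os}). To our knowledge, these results are new even for the Gini coefficient.

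Three ingredients come from earlier work. The representation of the expectation through exponential tilts is that of \cite{Baydil2025} and \cite{ZYP}. The sign-change argument in Lemma~\ref{lem:cut} goes back to \cite{KN}, and \cite{Yu} uses related concavity arguments to compare exponential families with their mixtures. Finally, \cite{Zagier} proved that the Gini coefficient of a population is at least the population-weighted average of those of its subgroups. For the Gini kernel, this implies the monotonicity property on which Theorem~\ref{thm:bound} rests, although we have not seen it applied to the bias. For general kernels we obtain that property from a new pointwise inequality (Lemma~\ref{lem:schur}).

Section~\ref{sec:prelim} sets up the notation and three lemmas. Section~\ref{sec:sign} treats the sign of the bias, and Section~\ref{sec:range} its range. Section~\ref{sec:ill} gives exact examples, and Section~\ref{sec:end} concludes.

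\section{NSII estimation and exponential tilting}\label{sec:prelim}

This section expresses the expected estimator as an average of population indices, and describes the limit of mixtures with widely separated shapes.

\subsection{Model and notation}

A \emph{population} is a random variable $X>0$ with distribution function $F$ and finite mean $\mu$. Let $X_1,X_2,\ldots$ be independent copies of $X$, let $m\geqslant2$, and put $T=X_1+\cdots+X_m$. A \emph{kernel} is a measurable symmetric function $g:(0,\infty)^m\to[0,\infty)$ such that
\begin{enumerate}
\item[(A1)] $g(c\bx)=cg(\bx)$ for all $c>0$;
\item[(A2)] $C_g=\sup_{\bx} g(\bx)/\sum_i x_i$ is positive and finite.
\end{enumerate}
We divide $g$ by $C_g$, so that $C_g=1$ throughout. For $n\geqslant m$, the index, its estimator and the bias are
\[
I=I(g;F)=\frac{\E[g(X_1,\ldots,X_m)]}{m\mu},\qquad
\hI=\frac{\sum_{i_1<\cdots<i_m\leqslant n}g(X_{i_1},\ldots,X_{i_m})}{m\binom nm\overline X},\qquad
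B_n=\E[\hI]-I,
\]
where $\overline X$ is the sample mean. Both $I$ and $\hI$ lie in $[0,1]$. Inside expectations we write $g$ for $g(X_1,\ldots,X_m)$.

By a \emph{convex kernel} we mean a kernel that is convex and different from $\sum_ix_i$. Examples are the Gini kernel $|x_1-x_2|$, the $m$th Gini kernel $x_{m:m}-x_{1:m}$, and the linear order-statistic kernels $\sum_kw_kx_{k:m}$ with $w_1\leqslant\cdots\leqslant w_m=1$ and $\sum_kw_k=0$.

A \emph{Gamma mixture} is a population with density
\[
\sum_{r=1}^{\ell}\pi_r\frac{\lambda^{\alpha_r}}{\Gamma(\alpha_r)}x^{\alpha_r-1}{\rm e}^{-\lambda x},\quad x>0,
\]
where the weights $\pi_r$ are positive and sum to one. Let $A_i$ be the shape of the component that produced $X_i$, and let $D(a_1,\ldots,a_m)$ be the mean of $g$ under $\operatorname{Dir}(a_1,\ldots,a_m)$. Given the $A_i$, the sum $T$ has the $\operatorname{Gamma}(\sum_{i\leqslant m}A_i,\lambda)$ law and is independent of the Dirichlet vector $(X_1,\ldots,X_m)/T$. From this, \citet[Proposition 2.2 and Theorem 2.3]{VQ} obtain
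\begin{equation}\label{eq:VQ}
I=\frac{\E[(A_1+\cdots+A_m)D(A_1,\ldots,A_m)]}{m\E[A_1]},\qquad
\E[\hI]=\frac nm\,\E\left[\frac{A_1+\cdots+A_m}{A_1+\cdots+A_n}D(A_1,\ldots,A_m)\right].
\end{equation}
Both expressions are free of $\lambda$ and continuous in the shapes and weights, also where some weights vanish. For a single Gamma law with shape $a$, both equal $\gamma(a)=D(a,\ldots,a)$. We write $\GM(p,a,b)$ for the mixture with weight $1-p$ on the shape $a$ and weight $p$ on the shape $b$.

\subsection{Tilted populations and convexity}

For $t\geqslant0$, define
\[
L(t)=\E[{\rm e}^{-tX}],\qquad F_t({\rm d}x)=\frac{{\rm e}^{-tx}F({\rm d}x)}{L(t)},\qquad \Theta(t)=\E[g\,{\rm e}^{-tT}].
\]
Since $L$ is a decreasing bijection from $[0,\infty)$ onto $(0,1]$, there is a continuous function $J:(0,1]\to[0,1]$, with $J(1)=I$, such that
\begin{equation}\label{eq:J}
J(L(t))=I(g;F_t)=\frac{\Theta(t)}{mL(t)^{m-1}\{-L'(t)\}}.
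\end{equation}
The following lemma is Corollary 1 of \cite{ZYP}, specialized to $\hI$ and written in the variable $u=L(t)$.

\begin{lemma}\label{lem:tilt}
For every kernel and every population,
\[
\E[\hI]=\int_0^1J(u)\,nu^{n-1}\dd u=\int_0^1J(v^{1/n})\dd v.
\]
\end{lemma}
\begin{proof}
Let $S=X_1+\cdots+X_n$. By exchangeability, the identity $1/S=\int_0^\infty{\rm e}^{-tS}\dd t$ and Tonelli's theorem,
\[
\E[\hI]=\frac nm\E\left[\frac gS\right]=\frac nm\int_0^\infty\Theta(t)L(t)^{n-m}\dd t.
\]
Insert \eqref{eq:J} and substitute $u=L(t)$.
\end{proof}

Put $h(x)=\E[g(x,X_2,\ldots,X_m)]$, so that $0\leqslant h(x)\leqslant x+(m-1)\mu$.

\begin{lemma}\label{lem:cut}
Let $g$ be a convex kernel, and let $X$ have a positive density on $(0,\infty)$. Let $R$ be strictly convex on $(0,\infty)$, with $\E[(1+X)|R(X)|]<\infty$ and $\E[R(X)]=\E[XR(X)]=0$. Then $\E[R(X)h(X)]>0$.
\end{lemma}
\begin{proof}
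The function $h$ is convex. Suppose it were affine. For fixed $x,y$, the nonnegative continuous function
$g(x,\cdot)+g(y,\cdot)-2g((x+y)/2,\cdot)$
would then have mean zero and so vanish identically. Thus $g$ would be affine in each variable, hence a polynomial. Homogeneity and symmetry would give $g=\sum_ix_i$, which is excluded.

The set $\{R<0\}$ is a nonempty interval $(s_1,s_2)$, and $R>0$ outside its closure. If $s_1=0$ or $s_2=\infty$, some affine function has the sign of $R$ almost everywhere, contrary to the orthogonality assumptions. Hence $0<s_1<s_2<\infty$. Let $l$ be the affine function that agrees with $h$ at $s_1$ and $s_2$. Then $R(h-l)$ is continuous, nonnegative and not identically zero. Therefore $\E[R(X)h(X)]=\E[R(X)\{h(X)-l(X)\}]>0$.
\end{proof}

\subsection{Widely separated shapes}

Suppose that $g$ extends continuously to $[0,\infty)^m$. For $0\leqslant z\leqslant m-1$, let $(m-z)c_z$ be the value of $g$ at a vector with $z$ zeros and $m-z$ ones, and define
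\[
\beta(q)=\sum_{z=0}^{m-1}c_z\binom{m-1}{z}q^z(1-q)^{m-1-z},\quad 0\leqslant q\leqslant 1.
\]
Then $\beta(1)=g(1,0,\ldots,0)$. If $\xi_1,\xi_2,\ldots$ are independent, equal to $0$ with probability $q$ and to $1$ otherwise, then
\begin{equation}\label{eq:bern}
\E[g(\xi_1,\ldots,\xi_m)]=m(1-q)\beta(q).
\end{equation}
We also define the polynomial
\begin{equation}\label{eq:Delta}
\Delta_n(q)=\int_0^1\beta(\min\{1,q/u\})\,nu^{n-1}\dd u-\beta(q)=\int_q^1\left(\frac qv\right)^n\beta'(v)\dd v.
\end{equation}

\begin{lemma}\label{lem:limit}
Let $g$ extend continuously to $[0,\infty)^m$, fix $\delta\in(0,1)$ and $a_0>0$, and consider $\GM(p,a,b)$.
\begin{enumerate}
\item[(a)] As $b\to\infty$, $I\to\beta(1-p)$ uniformly in $p\in[\delta,1]$ and $a\in(0,a_0]$.
\item[(b)] As $b\to\infty$ and $a\to0$, $B_n\to\Delta_n(1-p)$ uniformly in $p\in[\delta,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $q=1-p$ and take $\lambda=b$. Along any sequence with $b\to\infty$ and $a\leqslant a_0$, the two components converge in mean to the constants $0$ and $1$. We condition on the component labels. There are finitely many label patterns and the conditional laws do not involve $p$, so the limits below are uniform. Since $g$ is continuous and $0\leqslant g\leqslant T$, we have $\E[g]\to\E[g(\xi_1,\ldots,\xi_m)]$. Also $\mu\to p\geqslant\delta$. Now (a) follows from \eqref{eq:bern}.

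The estimator is a bounded, continuous, scale-invariant function on $[0,\infty)^n\setminus\{0\}$. If some observation has shape $b$, it converges in probability to its value at the limiting $0$--$1$ vector. If none does, the normalized sample $(V_1,\ldots,V_n)$ is $\operatorname{Dir}(a,\ldots,a)$, and $\E[\sum_iV_i^2]=(a+1)/(na+1)\to1$. It therefore approaches the vertices of the simplex, where the estimator equals $\beta(1)$. Hence
\[
\E[\hI]\longrightarrow q^n\beta(1)+\E\big[\hI(\xi_1,\ldots,\xi_n);\ \xi_1+\cdots+\xi_n>0\big].
\]
The Laplace transform of $\xi_1$ takes the values $u\in(q,1]$, and the corresponding tilt has mass $q/u$ at zero. The calculation in Lemma~\ref{lem:tilt} thus shows that the last expectation is $\int_q^1\beta(q/u)nu^{n-1}\dd u$. Together with (a), this proves (b).
\end{proof}

\section{Sign of the bias under Gamma mixture models}\label{sec:sign}

We now determine which sets of shapes force an upward bias.

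\begin{theorem}\label{thm:sign}
Let $g$ be a convex kernel, let $\ell\geqslant2$, and fix shapes $0<\alpha_1<\cdots<\alpha_\ell$.
\begin{enumerate}
\item[(a)] If $\alpha_\ell-\alpha_1\leqslant1$, then $B_m>B_{m+1}>B_{m+2}>\cdots>0$ for every choice of weights.
\item[(b)] If $\alpha_\ell-\alpha_1>1$, then for every $n\geqslant m$ each of the cases $B_n<0$, $B_n=0$ and $B_n>0$ occurs for some choice of positive weights.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:tilt}, it suffices to show that $I(g;F_t)$ is strictly increasing in $t$. Tilts compose, and each $F_t$ is a Gamma mixture with the same shapes and with rate $\lambda+t$. It is therefore enough to show that the derivative at $t=0$ is positive for all weights and rates. Put $\theta=\E[g]$ and
\[
\varphi(x)=mh(x)-(m-1)\theta-\theta x/\mu.
\]
Then $\E[\varphi(X)]=0$. Since $\Theta'(0)=-m\E[Xh(X)]$, differentiation of \eqref{eq:J} gives
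\begin{equation}\label{eq:der}
\frac{{\rm d}}{{\rm d}t}I(g;F_t)\Big|_{t=0}=-\frac{\E[X\varphi(X)]}{m\mu}.
\end{equation}

Let $\bar\alpha(x)=\E[A_1\mid X_1=x]$. Given $X_1=x$, the probability that $A_1=\alpha_r$ is proportional to $\pi_r(\lambda x)^{\alpha_r}/\Gamma(\alpha_r)$. This is an exponential family with natural parameter $\log x$. The first two derivatives of $\bar\alpha$ with respect to $\log x$ are thus the second and third conditional central moments of $A_1$, and
\begin{equation}\label{eq:concave}
x^2\bar\alpha''(x)=\E\left[\{A_1-\bar\alpha(x)\}^2\{A_1-\bar\alpha(x)-1\}\,\middle|\,X_1=x\right]<0,
\end{equation}
because $A_1-\bar\alpha(x)<\alpha_\ell-\alpha_1\leqslant1$.

The Gamma--Dirichlet decomposition gives
\[
\lambda\E[gT\mid A_1,\ldots,A_m]=(A_1+\cdots+A_m+1)\,\E[g\mid A_1,\ldots,A_m].
\]
Taking expectations, and using the first two moments of a Gamma law, we get
\[
\lambda m\E[Xh(X)]=m\E[\bar\alpha(X)h(X)]+\theta,\qquad
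\lambda\E[X^2]=\E[\bar\alpha(X)X]+\mu,\qquad
\lambda\mu=\E[\bar\alpha(X)].
\]
These three identities imply
\begin{equation}\label{eq:stein}
\lambda\E[X\varphi(X)]=\E[\bar\alpha(X)\varphi(X)].
\end{equation}
With $\sigma^2=\operatorname{Var}(X)$, the last two also show that
\[
R(x)=\lambda\mu+\left(\lambda-\frac{\mu}{\sigma^2}\right)(x-\mu)-\bar\alpha(x)
\]
satisfies $\E[R(X)]=\E[XR(X)]=0$. By \eqref{eq:concave}, $R$ is strictly convex. By \eqref{eq:stein},
\[
m\E[R(X)h(X)]=\E[R(X)\varphi(X)]=-\frac{\mu}{\sigma^2}\E[X\varphi(X)].
\]
Hence the derivative in \eqref{eq:der} equals $\sigma^2\E[R(X)h(X)]/\mu^2$, which is positive by Lemma~\ref{lem:cut}.

(b) Consider $\GM(p,a,a+d)$ with $d>-a$, and put
\[
\kappa=(ma+d)\{D(a+d,a,\ldots,a)-\gamma(a)\}.
\]
As $p\to0$, only the patterns with at most one shape equal to $a+d$ contribute to \eqref{eq:VQ} at first order. This gives
\begin{equation}\label{eq:first}
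I=\gamma(a)+\frac{\kappa}{a}\,p+O(p^2),\qquad
\E[\hI]=\gamma(a)+\frac{n\kappa}{na+d}\,p+O(p^2),
\end{equation}
and so
\begin{equation}\label{eq:firstbias}
B_n=-\frac{d\kappa}{a(na+d)}\,p+O(p^2).
\end{equation}
To find the sign of $\kappa$, let $X\sim\operatorname{Gamma}(a,1)$, let $h$ refer to this population, and set
\[
R(x)=\frac{\Gamma(a)}{\Gamma(a+d)}x^d-1-\frac da(x-a).
\]
The first term is the likelihood ratio of the shape $a+d$ to the shape $a$, so $\E[R(X)]=\E[XR(X)]=0$. Moreover, $\E[h(X)]=ma\gamma(a)$ and $\E[Xh(X)]=\E[gT]/m=a(ma+1)\gamma(a)$. Therefore
\[
\E[R(X)h(X)]=(ma+d)D(a+d,a,\ldots,a)-ma\gamma(a)-d\gamma(a)=\kappa.
\]
If $d>1$ or $d<0$, then $R$ is strictly convex, and $\kappa>0$ by Lemma~\ref{lem:cut}.

For small $p>0$, \eqref{eq:firstbias} now gives $B_n<0$ under $\GM(p,\alpha_1,\alpha_\ell)$ and $B_n>0$ under $\GM(p,\alpha_\ell,\alpha_1)$. By continuity, both signs persist when the other shapes receive small positive weights. The set of positive weight vectors is connected, so $B_n$ also vanishes somewhere on it.
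\end{proof}

The threshold does not depend on the kernel for the following reason. When $d=1$, the function $R$ in part (b) is identically zero. To first order, adding a little of the shape $a+1$ to the shape $a$ merely rescales the population, and no NSII detects a change of scale.

\section{Sharp bounds and exact range of the bias}\label{sec:range}

We next bound the bias for arbitrary populations, including Gamma mixtures with unequal rates. We then show that two-component mixtures with a common rate already exhaust these bounds.

\subsection{A distribution-free upper bound}

We use the following conditions on the kernel.
\begin{enumerate}
\item[(A3)] $g$ extends continuously to $[0,\infty)^m$, with $g(1,0,\ldots,0)=1$, and $g(\bx)<\sum_ix_i$ on $(0,\infty)^m$.
\item[(A4)] For all positive $x_0,\ldots,x_m$ with sum $s$,
\[
\sum_{i=0}^mx_i(s-2x_i)\,g(x_0,\ldots,x_{i-1},x_{i+1},\ldots,x_m)\geqslant0.
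\]
\end{enumerate}

\begin{lemma}\label{lem:schur}
Conditions (A3) and (A4) hold for
\begin{enumerate}
\item[(a)] every convex kernel;
\item[(b)] the kernels $(x+y)\{1-r(x,y)^\eta\}$, where $r(x,y)=4xy/(x+y)^2$ and $\eta\geqslant1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A finite convex function on the open orthant that is bounded above on bounded sets has a continuous convex extension to the closed orthant \citep[Theorem 10.3]{Rock}. On the unit simplex, this extension attains its maximum $C_g=1$ at a vertex. It cannot attain it at a relative interior point, since it is not constant. This gives (A3).

For (A4), symmetry and continuity allow us to assume that $x_0>y=\max_{i\geqslant1}x_i$. Let $\bx=(x_1,\ldots,x_m)$, and let $\bx^{(i)}$ be $\bx$ with its $i$th coordinate replaced by $x_0$. With $k_i=x_i/(x_0-x_i)$, we have
\[
\sum_{i=1}^mk_i\bx^{(i)}=\Big(1+\sum_{i=1}^mk_i\Big)\bx,\qquad
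x_i\geqslant(x_0-y)k_i,\qquad 1+\sum_{i=1}^mk_i\geqslant\frac{x_0}{x_0-y}.
\]
Since $g$ is convex and homogeneous, it is subadditive. Hence
\[
\sum_{i=1}^mx_ig(\bx^{(i)})\geqslant(x_0-y)\sum_{i=1}^mk_ig(\bx^{(i)})
\geqslant(x_0-y)\Big(1+\sum_{i=1}^mk_i\Big)g(\bx)\geqslant x_0g(\bx).
\]
For $i\geqslant1$ we have $s\geqslant x_0+x_i$, so $s-2x_i\geqslant\max\{0,2x_0-s\}$. The terms with $i\geqslant1$ in (A4) therefore add up to at least $(2x_0-s)x_0g(\bx)$, which is the negative of the term with $i=0$.

(b) Condition (A3) is immediate. Let $x\leqslant y\leqslant z$. Put $e_z=1-z/(x+y)$ and $\omega_z=r(x,y)^{\eta-1}\in(0,1]$, and define $e_x,e_y,\omega_x,\omega_y$ cyclically. The cyclic sum of $z(x+y-z)(x+y)$ is $6xyz$, so the sum in (A4) equals
\[
4xyz\left(\tfrac32-W\right),\qquad W=e_x\omega_x+e_y\omega_y+e_z\omega_z.
\]
Nesbitt's inequality says that $e_x+e_y+e_z\leqslant3/2$. Also $e_x,e_y\in(0,1)$, so $W\leqslant3/2$ if $e_z\geqslant0$. If $e_z<0$, we use that $\omega_y$ is the smallest of the three weights:
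\[
W\leqslant\omega_y(e_x+e_y+e_z)+e_x(\omega_x-\omega_y)\leqslant\tfrac32\omega_y+1-\omega_y\leqslant\tfrac32.\qedhere
\]
\end{proof}

For $0\leqslant x\leqslant1$, define
\[
\Psi_n(x)=\frac{m-1}{n-m+1}\left(x-x^{n/(m-1)}\right).
\]

\begin{theorem}\label{thm:bound}
Let $g$ satisfy (A1)--(A4), as every convex kernel does, and let $X$ be any population.
\begin{enumerate}
\item[(a)] There is a nonnegative measure $\nu$ on $(0,1)$, with total mass $I$, such that
\[
\frac{n-m+1}{n}\,\E[\hI]=I-\int_0^1u^{n-m+1}\,\nu({\rm d}u)\quad\text{for all }n\geqslant m.
\]
\item[(b)] For all $n\geqslant m$,
\[
B_n\leqslant\Psi_n(I)\leqslant\left(\frac{m-1}{n}\right)^{n/(n-m+1)},
\]
and the first inequality is strict if $I>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $H(u)=u^{m-1}J(u)$ and $H(0)=0$. Then $H$ is continuous on $[0,1]$ and $H(1)=I$. By \eqref{eq:J}, $H(L(t))=\Theta(t)/\{-mL'(t)\}$. Let $X_0$ be a further independent copy of $X$. For $t>0$, all the expectations involved are finite, and
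\[
\frac{{\rm d}}{{\rm d}t}H(L(t))=\frac{\Theta(t)L''(t)-\Theta'(t)L'(t)}{mL'(t)^2}
=-\frac{\E\left[X_0(T-X_0)\,g\,{\rm e}^{-t(X_0+T)}\right]}{mL'(t)^2}.
\]
Average the last expectation over the $m+1$ choices of the variable that plays the role of $X_0$. By (A4), the result is nonnegative. Since $L$ is decreasing, $H$ is nondecreasing.

Let $\nu$ be the Stieltjes measure of $H$, which has no atoms. Lemma~\ref{lem:tilt} and integration by parts give
\[
\frac{n-m+1}{n}\,\E[\hI]=\int_0^1H(u)(n-m+1)u^{n-m}\dd u=I-\int_0^1u^{n-m+1}\,\nu({\rm d}u).
\]
This proves (a).

For (b), put $q=I^{1/(m-1)}$. We have $J(u)\leqslant Iu^{1-m}$ because $H$ is nondecreasing, and $J(u)<1$ by (A3). Use the second bound on $(0,q)$ and the first on $(q,1)$:
\[
\E[\hI]\leqslant q^n+\frac{n\,(q^{m-1}-q^n)}{n-m+1}=I+\Psi_n(I).
\]
The inequality is strict if $q>0$. Finally, $\Psi_n(q^{m-1})$ is largest when $q^{n-m+1}=(m-1)/n$, and its value there is $q^n$.
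\end{proof}

For the Gini kernel, part (a) shows that the downward bias observed by \cite{Deltas2003} holds without exception.

\begin{corollary}\label{cor:plugin}
Let $\widetilde G_n=\sum_{i,j\leqslant n}|X_i-X_j|/(2n^2\overline X)$ be the plug-in Gini coefficient. For every nondegenerate population with Gini coefficient $G$, the sequence $\E[\widetilde G_n]$ increases strictly to $G$. Moreover, $G-\E[\widetilde G_n]$ is a completely monotone sequence and exceeds $G^n/n$ for all $n\geqslant2$.
\end{corollary}
\begin{proof}
Here $m=2$, $G>0$ and $\widetilde G_n=(n-1)\hI/n$. Part (a) gives $G-\E[\widetilde G_n]=\int u^{n-1}\nu({\rm d}u)$ for a nonzero measure $\nu$ on $(0,1)$. Part (b) gives the last inequality.
\end{proof}

\subsection{Exact range under Gamma mixtures}

The next theorem applies to the convex kernel $\max\{0,2x_{m:m}-\sum_ix_i\}$, which is the Gini kernel when $m=2$. It therefore shows that Theorem~\ref{thm:bound}(b) is sharp for each $m$, $n$ and $I\in(0,1)$.

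\begin{theorem}\label{thm:range}
Let $g$ satisfy (A1)--(A4) and vanish at every $0$--$1$ vector with at least two ones. For each $n\geqslant m$, the set of pairs $(I,B_n)$ attained by finite Gamma mixtures is exactly
\[
\mathcal R_n=\{(x,y):\ 0<x<1,\ -x<y<\Psi_n(x)\}.
\]
Every point of $\mathcal R_n$ is attained with at most two components.
\end{theorem}
\begin{proof}
A Gamma mixture has a positive density, so (A3) gives $0<I<1$ and $\E[\hI]>0$. With Theorem~\ref{thm:bound}(b), this shows that $(I,B_n)\in\mathcal R_n$.

Conversely, fix $(x,y)\in\mathcal R_n$. The assumptions give $\beta(q)=q^{m-1}$, and hence $\Delta_n(q)=\Psi_n(\beta(q))$ by \eqref{eq:Delta}. Lemma~\ref{lem:limit}(a) with $p=1$ shows that $\gamma(b)\to0$ as $b\to\infty$. Choose $a_0>1$ and $\delta\in(0,1)$ such that
\[
\gamma(b)<\min\{x,(x+y)/2\}\ \text{ for all }b\geqslant a_0,\qquad n\delta<(x+y)/2,\qquad\beta(1-\delta)>x.
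\]
For a sufficiently small $\varepsilon\in(0,1/a_0)$, the following four arcs form a closed path of parameters $(p,a,b)$, and $\GM(p,a,b)$ has the stated property along each arc.
\begin{itemize}
\item \emph{Top:} the segment from $(1,\varepsilon,1/\varepsilon)$ to $(\delta,\varepsilon,1/\varepsilon)$. Here $B_n-\Psi_n(I)>y-\Psi_n(x)$. Indeed, the right side is negative, while the left side tends to zero uniformly as $\varepsilon\to0$, by Lemma~\ref{lem:limit}.
\item \emph{Right:} the segment from $(\delta,\varepsilon,1/\varepsilon)$ to $(\delta,a_0,1/\varepsilon)$. Here $I>x$, by Lemma~\ref{lem:limit}(a).
\item \emph{Bottom:} the segment from $(\delta,a_0,1/\varepsilon)$ to $(\delta,a_0,a_0)$. Here $\E[\hI]\leqslant n\delta+\gamma(a_0)<x+y$, because the second component appears in the sample with probability at most $n\delta$.
\item \emph{Left:} the broken line from $(\delta,a_0,a_0)$ through $(1,a_0,a_0)$ to $(1,\varepsilon,1/\varepsilon)$. Here the population is a single Gamma law with shape at least $a_0$, so $I<x$.
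\end{itemize}
Map the four sides of the unit square onto the arcs of the same names. The parameter set $[\delta,1]\times(0,\infty)^2$ is convex, so this map extends continuously to the whole square. With $\tau$ denoting the vertical coordinate, define on the square
\[
f_1=I-x,\qquad f_2=(1-\tau)\{\E[\hI]-x-y\}+\tau\{B_n-\Psi_n(I)-y+\Psi_n(x)\}.
\]
These functions are continuous. The first is negative on the left side and positive on the right. The second is negative on the bottom and positive on the top. By the Poincar\'e--Miranda theorem \citep{Miranda}, two such functions have a common zero. At that point $I=x$, so $f_2=B_n-y$, and hence $B_n=y$.
\end{proof}

Table~\ref{tab} lists the eight families of order two from \citet[Table 1]{VQ}. For each normalized kernel, $I_0=g(1,1)/2$ is the value of the index under perfect equality, and $I_1=g(1,0)$ is its value under complete concentration.

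\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Name} & $g(v,1-v)$, up to a constant factor & $I_0$ & $I_1$\\
\hline
Gini & $|2v-1|$ & $0$ & $1$\\
Smoothed CV & $(2v-1)^2$ & $0$ & $1$\\
Maximum & $\max\{v,1-v\}$ & $1/2$ & $1$\\
Power, $\eta>1$ & $v^\eta+(1-v)^\eta$ & $2^{1-\eta}$ & $1$\\
\hline
Power, $0<\eta<1$ & $v^\eta+(1-v)^\eta$ & $1$ & $2^{\eta-1}$\\
Shannon entropy & $-v\log v-(1-v)\log(1-v)$ & $1$ & $0$\\
Product & $v(1-v)$ & $1$ & $0$\\
Minimum & $\min\{v,1-v\}$ & $1$ & $0$\\
Symmetric subcase, $\eta>0$ & $\{v(1-v)\}^\eta$ & $1$ & $0$\\
\hline
\end{tabular}
\caption{NSIIs of order two. The power index with $\eta=1$ is constant and is omitted.}\label{tab}
\end{table}

\begin{corollary}\label{cor:eight}
Take any index in Table~\ref{tab}, any $n\geqslant2$ and any $x\in(0,1)$. Over the Gamma mixtures with $I=I_0+(I_1-I_0)x$, the values of $B_n/(I_1-I_0)$ form exactly the interval
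\[
\left(-x,\ \frac{x-x^n}{n-1}\right).
\]
Over all Gamma mixtures, they form the interval $(-1,\,n^{-n/(n-1)})$.
\end{corollary}
\begin{proof}
Write $g=I_0(x_1+x_2)+(I_1-I_0)g_0$, so that $g_0(1,1)=0$ and $g_0(1,0)=1$. The index and the estimator for $g$ are obtained from those for $g_0$ by the map $x\mapsto I_0+(I_1-I_0)x$.

In the upper block of the table, $g$ is convex and $I_1>I_0$. In the lower block, $I_1<I_0$, and $g$ is concave unless it is the symmetric subcase with $\eta>1$. Apart from that case, $g_0$ is thus symmetric and convex, with minimum $0$ and maximum $1$ on the simplex, so it is a convex kernel. In the remaining case, $g_0$ is the kernel of Lemma~\ref{lem:schur}(b). Theorem~\ref{thm:range} therefore applies to $g_0$.
\end{proof}

The same decomposition shows that Theorem~\ref{thm:sign} holds for the concave kernels in the table, with $B_n$ replaced by $-B_n$.

\subsection{Order-statistic indices}

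For $g=\sum_kw_kx_{k:m}$, the coefficients of $\beta$ are the tail averages $c_z=(w_{z+1}+\cdots+w_m)/(m-z)$. We assume that
\begin{equation}\label{eq:c}
0\leqslant c_0\leqslant c_1\leqslant\cdots\leqslant c_{m-1}=1.
\end{equation}
This covers all linear order-statistic inequality indices. It also covers the extended $m$th Gini kernels $x_{m:m}-x_{j:m}$, which need not be convex.

\begin{theorem}\label{thm:os}
Under \eqref{eq:c}, for every $n\geqslant m$,
\[
\sup B_n=\max_{0\leqslant q\leqslant1}\Delta_n(q),
\]
whether the supremum is taken over all populations or over two-component Gamma mixtures. Moreover, $n\sup B_n\to\max_{0\leqslant q\leqslant1}q\beta'(q)$ as $n\to\infty$.
\end{theorem}
\begin{proof}
By \eqref{eq:c},
\begin{equation}\label{eq:betaprime}
\beta'(q)=(m-1)\sum_{z=0}^{m-2}(c_{z+1}-c_z)\binom{m-2}{z}q^z(1-q)^{m-2-z}\geqslant0.
\end{equation}
Writing each order statistic as the integral of an indicator gives
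\[
g(\bx)=\int_0^\infty g(\mathbf 1_{\{x_1>y\}},\ldots,\mathbf 1_{\{x_m>y\}})\dd y.
\]
In particular, $g\geqslant0$ and $C_g=1$. By \eqref{eq:bern},
\[
I=\int_0^\infty\beta(F(y))\,\rho({\rm d}y),\qquad \rho({\rm d}y)=\frac{1-F(y)}{\mu}\dd y,
\]
and $\rho$ is a probability measure. Let $\rho_t$ be the corresponding measure for $F_t$, and put $u=L(t)$. Then $F_t(y)\leqslant\min\{1,F(y)/u\}$. The density ${\rm d}\rho_t/{\rm d}\rho$ is proportional to $\E[{\rm e}^{-tX}\mid X>y]$, which is nonincreasing in $y$. A nonincreasing and a nondecreasing function of $y$ have nonpositive covariance under $\rho$. Hence
\[
J(u)\leqslant\int\beta(\min\{1,F(y)/u\})\,\rho_t({\rm d}y)\leqslant\int\beta(\min\{1,F(y)/u\})\,\rho({\rm d}y).
\]
Lemma~\ref{lem:tilt} and \eqref{eq:Delta} now give
\[
B_n\leqslant\int\Delta_n(F(y))\,\rho({\rm d}y)\leqslant\max_q\Delta_n(q).
\]
By Lemma~\ref{lem:limit}(b), two-component mixtures approach $\Delta_n(q)$ for every $q\in(0,1)$. This proves the first claim.

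Finally, $n\Delta_n(q)=\int_q^1v\beta'(v)\,nq^nv^{-n-1}\dd v$. For $q\in(0,1)$, the weight $nq^nv^{-n-1}$ has total mass $1-q^n$ and concentrates at $v=q$ as $n\to\infty$. Thus $n\Delta_n(q)$ never exceeds $\max_vv\beta'(v)$ and tends to $q\beta'(q)$, which proves the second claim.
\end{proof}

\begin{corollary}\label{cor:mgini}
For $g=x_{m:m}-x_{j:m}$, as $n\to\infty$,
\[
\sup B_n\sim\frac{m-1}{2n}\quad\text{if }1\leqslant j\leqslant m-2,\qquad
\sup B_n\sim\frac{m-1}{n}\quad\text{if }j=m-1.
\]
The first case includes the $m$th Gini index for every $m\geqslant3$.
\end{corollary}
\begin{proof}
Here $c_z=0$ for $z<j$ and $c_z=1/(m-z)$ for $z\geqslant j$. No difference $c_{z+1}-c_z$ exceeds the last one, which is $1/2$ in the first case and $1$ in the second. By \eqref{eq:betaprime}, the maximum of $q\beta'(q)$ is $\beta'(1)=(m-1)(c_{m-1}-c_{m-2})$.
\end{proof}

\begin{remark}
Conditions (A1) and (A2) alone give no upper bound that tends to zero. Consider the normalized extended Gini kernel proportional to $x_{k:m}-x_{j:m}$, with $j<k<m$. Then $\beta(1)=0$ and $\gamma(1)>0$. Under $\GM(p,1,b)$ we have $\E[\hI]\geqslant(1-p)^n\gamma(1)$, while $I\to\beta(1-p)$ as $b\to\infty$. Letting $p\to0$ afterwards gives $\sup B_n\geqslant\gamma(1)$ for every $n$.
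\end{remark}

\section{Illustrations}\label{sec:ill}

\subsection{An exactly unbiased mixture}

Take the Gini kernel and $\GM(p,1,3)$. Direct integration gives $D(1,1)=1/2$, $D(1,3)=9/16$ and $D(3,3)=5/16$. By \eqref{eq:VQ},
\[
I=\frac{8+20p-13p^2}{16(1+2p)},\qquad
\E[\widehat I_2]=\frac{8+2p-5p^2}{16},\qquad
B_2=\frac{p(1-p)(5p-1)}{8(1+2p)}.
\]
The bias is negative for $0<p<1/5$, zero at $p=1/5$, and positive for $1/5<p<1$. Remark 4.1 in the arXiv version of \cite{VS2025} states that the Gini bias vanishes only when all shapes coincide. By Theorem~\ref{thm:sign}(b), this fails at each fixed sample size. By part (a), it is true when the shapes lie in an interval of length one.

\subsection{Two components beyond the threshold}

Let $g$ be a convex kernel with $m=2$, let $b-a>1$, and let $K(p)$ be the index of $\GM(p,a,b)$. By \eqref{eq:VQ}, $K$ is a quadratic divided by a positive affine function, so $K''$ has constant sign on $[0,1]$. Applying \eqref{eq:first} at both ends gives $K'(0)>0>K'(1)$. Hence $K$ is strictly concave, with an interior maximizer $p_*$.

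Tilting moves the weight of the larger shape through the interval $(0,p)$. For $0<p<1$, Lemma~\ref{lem:tilt} therefore shows that $B_n<0$ for all $n$ if $p\leqslant p_*$, and that $B_n>0$ for all $n$ if $K(p)\leqslant K(0)$.

The simulation design of \cite{VQ} is $\GM(0.4,0.5,5)$. Its Gini coefficient is $0.6068$, which is below $K(0)=2/\pi\approx0.6366$. The positive Gini bias in their Table 3 thus holds at every sample size, but it would be negative at every sample size if the second weight were small enough. Their value $B_{10}=0.0242$ may be compared with the full range at this level of inequality, which is approximately $(-0.6068,\,0.0667)$.

\section{Concluding remarks}\label{sec:end}

For convex kernels, mixing distinct Gamma shapes forces an upward bias exactly when the shapes differ by at most one. The two directions of bias behave very differently. The upward bias is less than $(m-1)/n$ for every population. For the Gini coefficient, the downward bias can come arbitrarily close to the whole index at every sample size, even with two components. The asymptotic unbiasedness proved by \cite{VQ} is therefore uniform over mixtures on one side, and in general not on the other.

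For $m\geqslant3$, we have found the full set of pairs $(I,B_n)$ only for the kernels of Theorem~\ref{thm:range}. Theorem~\ref{thm:os} gives the worst-case upward bias of the $m$th Gini index, but we have not determined its sharp bound at each fixed value of the index for general $m$.

\end{document}
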